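# Computational Sample Efficiency of Data Augmentation: Consistency Regularization versus Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented data can be used by enforcing consistency among the copies of each sample (DAC), or by pooling all copies into one training set (DA-ERM). We show that for efficient feature learning the two approaches differ in the exponent of the dimension, and we determine this exponent for every number of augmentations.

Consider a Gaussian multi-index model in dimension $d$, with finitely many labels and generative exponent $s\ge2$. Each labeled sample comes in $m\ge2$ copies, whose nuisance coordinates are resampled. A two-layer ReLU network trained by layerwise gradient descent on the DAC objective learns the target from $O(1+d/m)$ labels, for every $s$. For the pooled dataset, the threshold for finding even one relevant feature is
$$\min\{d^{s/2}/m,\ (d/m)^{s-1}\}$$
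labels when $m\le d$, up to logarithmic factors. We prove a lower bound against all low-degree polynomial estimators and predictors, and give a matching polynomial-time algorithm. The threshold has a transition at $m=\sqrt d$. For $s\ge3$, an augmented dataset beyond this point is more useful than the same number of independent labeled samples.

## 1 Introduction

There are two standard ways to train with augmented samples. Empirical risk minimization on augmented data (DA-ERM) gives each copy the label of its original and treats it as one more example. Data augmentation consistency (DAC) regularization remembers which copies belong together and penalizes differences between their representations.

Yang et al. (2022) compared the two on identical data. In linear regression they computed both risks exactly and found that DAC removes the variance in the perturbed directions. For two-layer networks they bounded the risk of DAC and argued informally that DA-ERM does worse when augmentations are few.

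Their results concern global minimizers. In feature learning, however, the main obstacle is often computational. For a Gaussian multi-index model, about $d$ samples identify the relevant features, yet about $d^{s/2}$ are believed necessary for efficient learning. Here $s$ is the generative exponent of the target, which can be arbitrarily large (Damian et al., 2024, 2025). This leads to our question:

> *How many labels and how many augmentations does an efficient learner need, with and without consistency regularization?*

We answer it for augmentations that resample the nuisance coordinates. Our **main contributions** are:

- **DAC removes the computational barrier.** Layerwise gradient descent on the first-layer DAC objective learns every multi-index target from $16d$ augmented samples and a dimension-free number of labels. No algorithm finds a relevant feature from $o(d)$ points.
- **A lower bound for pooled data.** Below an explicit threshold, no low-degree polynomial of the pooled dataset predicts better than a constant. With one augmentation per sample, the separation from DAC is $d$ versus $d^{s/2}$.
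- **A matching algorithm and a phase transition.** Up to $\sqrt d$ copies per sample, a pooled augmentation is worth one independent sample. Beyond that, the label requirement falls as $m^{-(s-1)}$, and the total sample size drops below $d^{s/2}$. For $s\ge3$, pooling catches up with DAC only at $m\approx d$.

The lower bound is unconditional for polynomials of degree up to $d^{\Omega(1)}$. As usual in this framework, its extension to all polynomial-time algorithms is conjectural.

## 2 Related Work

**Empirical findings.** Consistency regularization is central to methods such as FixMatch (Sohn et al., 2020). Yang et al. (2022) observed that it also beats DA-ERM without unlabeled data, by a margin that shrinks as augmentations are added. Heinze-Deml and Meinshausen (2021) use a related within-group variance penalty.

**Theoretical studies of augmentation.** Chen et al. (2020) and Mei et al. (2021) quantify the statistical gain from group invariance. Shao et al. (2022) show that distinguishing original from transformed points can matter in PAC learning. Tahmasebi et al. (2026) show, for projection estimators, that the non-invariant error is inversely proportional to the number of augmentations. Our augmentation is a Gaussian instance of the content and style model of von Kügelgen et al. (2021).

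The closest feature learning result is that of Waber et al. (2026). For specific learners and a cyclic symmetry of order $r$, they show that full augmentation lowers the sample complexity from $\widetilde\Theta(rd^{p-1})$ to $\widetilde\Theta(d^{p-1})$, where $p$ is the information exponent. We compare different uses of the same limited augmentations, and our lower bound is not tied to one training procedure.

**Computational barriers.** Damian et al. (2024, 2025) establish the $d^{s/2}$ threshold for independent samples. Reusing samples helps gradient methods reach the generative exponent (Lee et al., 2024). Liu et al. (2026) show that the sampling bias of a small repeated dataset can speed up training, and a similar bias drives our transition.

The low-degree bounds of Damian et al. concern detection. That approach does not suffice here: for $m\gg\sqrt d$, the norm of the mean already distinguishes the pooled inputs from pure noise. We bound estimation directly, building on the use of independent noise by Schramm and Wein (2022) and the dual certificates of Sohn and Wein (2025). Two new difficulties arise. Our noise is projected away from the hidden subspace, and our samples are coupled through a hidden permutation. Carpentier et al. (2025) treat other permutation models by a different method.

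## 3 Problem Setup and Pooled Learners

Fix a joint law of $(z,y)$, where $z\sim\mathcal N(0,I_k)$, the label $y$ lies in a finite set $\mathcal Y\subset\mathbb R$, and $y$ is not independent of $z$. Let $W\in\mathbb R^{d\times k}$ be uniformly random with orthonormal columns. Write $V$ for its range and $P=I-WW^\top$.

Draw $N$ independent pairs $(z_i,y_i)$ and independent vectors $g_{i,j}\sim\mathcal N(0,I_d)$, and set
$$x_{i,j}=Wz_i+Pg_{i,j},\qquad i\in[N],\quad 0\le j\le\alpha .$$
Thus $x_{i,0}\sim\mathcal N(0,I_d)$ is an original sample, and $x_{i,1},\dots,x_{i,\alpha}$ are label invariant augmentations that perturb $d-k$ dimensions. Put
$$m=1+\alpha,\qquad M=mN,\qquad h^*(x)=\mathbb E[y\mid z=W^\top x].$$
As in Yang et al. (2022), the learner sees the augmentation only through these samples.

Define the Hermite tensors by $e^{t\cdot x-|t|^2/2}=\sum_q\langle H_q(x),t^{\otimes q}\rangle/\sqrt{q!}$, with each $H_q(x)$ symmetric.

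**Definition 1 (Generative exponent; Damian et al., 2024, 2025).** The generative exponent is the least $s\ge1$ such that $\mathbb E[H_s(z)\mid y]$ is not almost surely zero.

We assume $s\ge2$. For instance, $y=\operatorname{sign}(z^{(1)}\cdots z^{(k)})$ has $s=k$.

**Two uses of the same data.** For a network $h(x)=a^\top\phi(x)$ with $\phi(x)=(B^\top x+\nu)_+$, the DAC objective is
$$\frac1N\sum_{i=1}^N\big(h(x_{i,0})-y_i\big)^2+\frac{\lambda}{\alpha N}\sum_{i=1}^N\sum_{j=1}^{\alpha}\big|\phi(x_{i,0})-\phi(x_{i,j})\big|^2. \tag{1}$$
For any model $h$ and loss $l$, the DA-ERM objective is
$$\frac1M\sum_{i=1}^N\sum_{j=0}^{\alpha}l\big(h(x_{i,j}),y_i\big). \tag{2}$$
The second objective does not depend on how the points are grouped.

**Definition 2 (Pooled learner).** The pooled dataset $(X,\mathbf y)\in\mathbb R^{M\times d}\times\mathcal Y^M$ lists the examples $(x_{i,j},y_i)$ in uniformly random order. A pooled learner is an algorithm whose input is this dataset.

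Finiteness of $\mathcal Y$ matters here, since ties among continuous labels would reveal the groups.

Throughout, $d\to\infty$ while $N$ and $\alpha$ may depend on $d$. Constants depend only on the law of $(z,y)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and "with high probability" means with probability $1-o(1)$.

## 4 Two-layer Neural Network and Consistency Regularization

We train the two layers in turn and redraw the biases in between, following the protocol of Damian et al. (2022).

**Theorem 1 (Informal result on DAC (formally in Theorem 6)).** *For every $\epsilon>0$, layerwise gradient descent on (1) finds in polynomial time a network with $\mathbb E_x(h(x)-h^*(x))^2\le\epsilon$, provided $\alpha N\ge16d$ and $N\ge N_0(\epsilon)$. Neither $N_0$ nor the width depends on $d$.*

**Remark 1 (Why the exponent disappears).** For small weights and positive biases, the penalty in (1) is a convex quadratic with kernel $V$. It locates the features without using the labels, and leaves a $k$-dimensional regression problem.

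The order $d$ is optimal for finding a feature. It is also attainable from pooled data by exhaustive search.

**Proposition 2.**

*(a) Every unit vector $\hat u$ computed from the grouped data satisfies $\mathbb E|W^\top\hat u|^2\lesssim M/d$.*

*(b) If $M/d\to\infty$ and $N\to\infty$, some pooled learner with unlimited computation outputs a unit vector with $|W^\top\hat u|\to1$ in probability.*

The separation proved next is therefore computational.

## 5 Learning from the Pooled Dataset

Let $\rho=\min\{1,\max\{m/d,\ d^{-1/2}\}\}$ and define
$$M^*=d\,\rho^{-(s-2)}=\begin{cases}d^{s/2},& m\le\sqrt d,\\ d\,(d/m)^{s-2},&\sqrt d\le m\le d,\\ d,& m\ge d.\end{cases}$$
For $m\le d$, the corresponding number of labels is $M^*/m=\min\{d^{s/2}/m,\ (d/m)^{s-1}\}$. The results of this section also cover $m=1$.

### 5.1 Lower Bound

Say that a function *has degree at most $D$* if it is a polynomial of degree at most $D$ in $X$. Its dependence on the labels and on a test point is unrestricted.

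**Theorem 3.** *Let $D\ge\log d$ be an integer and suppose $M\le M^*/D^{16s}$.*

*(a) Every matrix-valued $F(X,\mathbf y)$ of degree at most $D$ satisfies*
$$\mathbb E\langle F,WW^\top\rangle\le o(1)\,\big(\mathbb E|F|^2\big)^{1/2}.$$

*(b) Fix a function $\chi$ with $\mathbb E\chi(z)=0$ and $\mathbb E\chi(z)^2<\infty$, and let $x\sim\mathcal N(0,I_d)$ be an independent test point. Every square integrable $f(X,\mathbf y,x)$ of degree at most $D$ satisfies*
$$\mathbb E\big[f\,\chi(W^\top x)\big]\le o(1)\,\big(\mathbb Ef^2\big)^{1/2}.$$
*In particular, $\mathbb E(f-h^*(x))^2\ge\operatorname{Var}(h^*(x))-o(1)$.*

*The $o(1)$ terms are uniform in $F$ and $f$.*

**Remark 2 (Scope).** If $M\le d^{-\epsilon}M^*$, the theorem covers degree $d^{\epsilon/(16s)}$. When the network and the loss are polynomials of bounded degree, $t$ gradient steps on (2) from a data-independent initialization give a predictor of degree $e^{O(t)}$, at any width. Such training therefore fails for $\Omega(\epsilon\log d)$ steps. For longer runs, or for ReLU activations, the theorem is evidence of hardness and not a proof.

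The separation also holds within the low-degree model itself. On *grouped* data with $\alpha N\ge16d$, a polynomial of degree $O(\log d)$ estimates $WW^\top$ with vanishing mean squared error (Remark 4).

### 5.2 Matching Algorithm

**Theorem 4.** *There are a constant $C$ and a polynomial-time pooled learner with the following guarantee. If $M\ge M^*(\log d)^C$ and $N\ge(\log d)^C$, it outputs a unit vector $\hat u$ with $|W^\top\hat u|\to1$ in probability. The learner needs only $m$, $s$, and one label $c$ with $\mathbb E[\mathbf 1\{y=c\}H_s(z)]\ne0$.*

Before normalization, $\hat u$ has degree $O(\log d)$. For $k=1$ it recovers the whole invariant subspace.

**Remark 3 (Why the transition is at $\sqrt d$).** The sum of the pooled inputs counts each $z_i$ exactly $m$ times, while the nuisance parts are independent. Its variance is thus $mM$ along $V$ and $M$ in every other direction. This gives a free initial direction whose squared overlap with $V$ is about $m/d$. Amplifying a squared overlap $\rho$ takes $d\rho^{-(s-2)}$ points, which improves on $d^{s/2}$ exactly when $\rho>d^{-1/2}$. Theorem 3 shows that low-degree methods cannot exploit the hidden groups any further.

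**Corollary 5 (Augmented samples can beat independent samples).** *Let $s\ge3$, $\frac12<a<1$, and $1+(1-a)(s-2)<b<s/2$. A polynomial-time learner finds a direction of $V$ from a pooled dataset of size $M\asymp d^b$ with $m\asymp d^a$. From $M$ independent labeled samples, all polynomials of degree at most $d^{\epsilon}$ fail in the sense of Theorem 3, for some $\epsilon>0$.*

This is Theorem 4 combined with the case $m=1$ of Theorem 3.

**Example 1.** For the Gaussian parity with $k=s=6$, the thresholds up to logarithmic factors are as follows.

| Copies $m$ | $2$ | $d^{1/4}$ | $d^{1/2}$ | $d^{3/4}$ | $d$ |
|---|---|---|---|---|---|
| Labels, DAC | $d$ | $d^{3/4}$ | $d^{1/2}$ | $d^{1/4}$ | $1$ |
| Labels, pooled | $d^3$ | $d^{11/4}$ | $d^{5/2}$ | $d^{5/4}$ | $1$ |
| Total points, pooled | $d^3$ | $d^3$ | $d^3$ | $d^2$ | $d$ |

## 6 Conclusion

In the model studied here, consistency regularization lets gradient descent find features at the information-theoretic sample size. Pooling the same data leaves a computational barrier. We located that barrier up to logarithmic factors, in the low-degree framework, for every number of augmentations.

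Three questions remain open: the pooled threshold for recovering all of $V$ when $k\ge2$, the effect of letting $k$ or $|\mathcal Y|$ grow, and whether gradient descent on (2) attains Theorem 4.

## Appendix A. Two-layer Neural Network with DAC

Let the width be $Q$, and let $b_1,\dots,b_Q$ be the columns of $B$. Fix any $\lambda>0$. Training has two stages.

1. Set $a=0$, $\nu=\mathbf 1$ and $b_\iota=u_\iota/(2\max_{i,j}|x_{i,j}|)$, with $u_\iota$ independent uniform unit vectors. Take $\lceil27m\log d\rceil$ gradient steps on (1) with respect to $B$, with step size $2/(9\lambda m)$.
2. Normalize each $b_\iota$ and redraw $\nu\sim\mathcal N(0,I_Q)$. Run projected gradient descent on (1) over $|a|\le R$, a convex quadratic problem, to accuracy $\epsilon/4$.

**Theorem 6 (Formal restatement of Theorem 1).** *For every $\epsilon\in(0,1)$ there are $Q,R,N_0,d_0$, depending only on $\epsilon$ and the law of $(z,y)$, such that the following holds. If $d\ge d_0$, $N\ge N_0$ and $\alpha N\ge16d$, then with probability at least $1-\epsilon$ the trained network satisfies $\mathbb E_x(h(x)-h^*(x))^2\le\epsilon$.*

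*Proof.* Let $\bar x_i$ be the mean of group $i$, and put
$$\Sigma=\frac1{\alpha N}\sum_{i}\sum_{j=0}^\alpha(x_{i,j}-\bar x_i)^{\otimes2},\qquad \Gamma=\frac1{\alpha N}\sum_i\sum_{j=1}^\alpha(x_{i,0}-x_{i,j})^{\otimes2}.$$
Both matrices vanish on $V$. The nonzero Laplacian eigenvalues of a star on $m$ vertices lie in $[1,m]$, so $\Sigma\preceq\Gamma\preceq m\Sigma$.

On $V^\perp$, the matrix $\alpha N\Sigma$ is Wishart with $\alpha N$ degrees of freedom. The singular values of an $n\times p$ standard Gaussian matrix, $n\ge p$, lie within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, with probability at least $1-2e^{-d/2}$,
$$\tfrac14P\preceq\Sigma\preceq\tfrac94P. \tag{3}$$

*First stage.* While no $|b_\iota|$ exceeds its initial value, all preactivations are at least $1/2$. Since $a=0$, the objective is then a constant plus $\lambda\sum_\iota b_\iota^\top\Gamma b_\iota$. Each step multiplies $b_\iota$ by $I-4\Gamma/(9m)$. This matrix fixes $V$ and has spectrum in $[0,1-1/(9m)]$ on $V^\perp$. So the norms never grow, and over the stage $|Pb_\iota|$ shrinks by a factor of at least $d^3$.

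For fixed $Q$, all $|W^\top u_\iota|\ge1/d$ with high probability. After normalization we therefore have
$$|b_\iota-W\theta_\iota|\le2d^{-2},\qquad\theta_\iota=W^\top u_\iota/|W^\top u_\iota|.$$
The $\theta_\iota$ are independent, uniform on the unit sphere of $\mathbb R^k$, and independent of the data.

*Second stage.* Consider first the ideal features $(\theta_\iota\cdot z+\nu_\iota)_+$, which do not involve $d$. Networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991), and a difference of two shifted ReLUs is such an activation. So some finite ReLU network approximates $\mathbb E[y\mid z]$ with squared error below $\epsilon/8$.

A feature depends continuously in $L^2$ on $(\theta,\nu)$, and the law of $(\theta_\iota,\nu_\iota)$ has full support. Thus, for suitable $Q$ and $R$, with probability at least $1-\epsilon/4$ some $|a|\le R$ has excess risk at most $\epsilon/4$.

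The ideal empirical loss is a quadratic in $a$ whose coefficients are averages of $N$ i.i.d. integrable variables. For $N\ge N_0$, it is within $\epsilon/8$ of the population loss on the whole ball, with probability at least $1-\epsilon/4$.

Finally, replacing the ideal features by the trained ones changes $h(x)$ by at most $2R\sqrt Q\,d^{-2}|x|$. The population mean of $|x|^2$ is $d$, and its empirical mean is at most $d^2$ with probability at least $1-1/d$. So both losses change by $o(1)$ in probability, uniformly on the ball. The excess risk is at most $\epsilon/4+2\cdot\epsilon/8+\epsilon/4+o(1)$. ∎

**Remark 4.** Let $t=\lceil9\log d\rceil$. On the event (3), the degree-$2t$ polynomial $(I-4\Sigma/9)^t$ is within $d^{-1/2}$ of $WW^\top$. Its norm is always at most $\sqrt d\,(1+\operatorname{tr}\Sigma)^t$, which has fourth moment $e^{O(\log^2d)}$. Since (3) fails with probability at most $2e^{-d/2}$, the error also vanishes in mean square.

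*Proof of Proposition 2.* (a) We may assume $M\le d/4$. Let $w_1,\dots,w_k$ be the columns of $W$. Condition on $w_2,\dots,w_k$ and on all the vectors $x_{i,j}-\bar x_i$. By rotation invariance, $w_1$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d'\ge d/2$.

Given $W$, the remaining data $(\bar x_i,y_i)$ are i.i.d. and independent of the centered vectors, with $\bar x_i\sim\mathcal N(0,WW^\top+P/m)$. Take as a reference law the one in which the variance along $w_1$ is $1/m$ and the label is independent and uniform. This law does not depend on $w_1$. The KL divergence to it is at most $(m-1-\log m)/2+\log|\mathcal Y|$ per sample. Hence the conditional mutual information between $w_1$ and the data is $O(M)$.

For a fixed unit vector $u$, the moments of $d'(w_1\cdot u)^2$ are at most those of a squared standard Gaussian. Thus $\mathbb E\exp(d'(w_1\cdot u)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality gives $\frac{d'}4\mathbb E(w_1\cdot\hat u)^2\le O(M)+\log\sqrt2$. Sum over the columns.

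(b) Since $y$ is not independent of $z$, there are $c$ and $R$ such that
$$\Phi(\omega)=\mathbb E\big[\mathbf 1\{y=c\}(e^{\mathrm i\omega\cdot z}-e^{-|\omega|^2/2})\big]$$
is not identically zero on $|\omega|\le R$. Let $\widehat\Phi(b)$ be the pooled average of $\mathbf 1\{y=c\}(e^{\mathrm ib\cdot x}-e^{-|b|^2/2})$.

Given $W$ and all $(z_i,y_i)$, the $M$ terms are independent. Symmetrization and contraction bound the expected deviation of $\widehat\Phi$ from its conditional mean by $O(\sqrt{d/M})$, uniformly on $|b|\le R$. That mean is $e^{-|Pb|^2/2}$ times the $N$-sample empirical version of $\Phi(W^\top b)$, which converges uniformly on the ball. Thus
$$\sup_{|b|\le R}\big|\widehat\Phi(b)-e^{-|Pb|^2/2}\Phi(W^\top b)\big|\to0$$
in probability. A maximizer $\hat b$ of $|\widehat\Phi|$ on the ball therefore has $|P\hat b|\to0$. It stays away from zero because $\Phi$ is continuous and $\Phi(0)=0$. Output $\hat b/|\hat b|$. ∎

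## Appendix B. Lower Bound for Pooled Learners

Lemma 1 bounds the low-degree correlation with a hidden subspace in terms of the cumulants of the hidden coordinates, which may be dependent. Lemma 2 bounds those cumulants for a shuffled augmented dataset.

**A norm on polynomials.** For a tensor-valued homogeneous polynomial $p(T)=\sum_{|\beta|=n}p_\beta T^\beta$, let $[p]$ be the least Frobenius norm of a tensor $A$ with $p(T)=A[T^{\otimes n}]$. The minimum is attained by the tensor that is symmetric in the $n$ slots. Consequently
$$[p]^2=\sum_{|\beta|=n}\frac{\beta!}{n!}|p_\beta|^2,\qquad [p\otimes p']\le[p]\,[p'].$$
We work with power series modulo terms of degree above $D$. For a series with homogeneous parts $p_n$, put
$$\|p\|_D=\sum_{n=0}^DD^{n/2}[p_n].$$
Since $n!\le D^n$ for $n\le D$,
$$\sum_{|\beta|\le D}\beta!\,|p_\beta|^2\le\|p\|_D^2. \tag{4}$$
We use two consequences of the Cauchy–Schwarz inequality. A contraction of two tensors has norm at most the product of their norms. A partial trace over $\mathbb R^k$ increases the norm by a factor of at most $\sqrt k$.

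**Lemma 1.** *Let $X=ZW^\top+GP$, where $Z\in\mathbb R^{M\times k}$ is bounded, $G\in\mathbb R^{M\times d}$ is standard Gaussian, and $Z,W,G$ are independent. Write*
$$\varphi(t)=\mathbb E\,e^{\langle t,Z\rangle-|t|^2/2},\qquad\log\varphi=\sum_{\ell\ge1}K_\ell,$$
*with $K_\ell$ homogeneous of degree $\ell$. Suppose $r>0$ satisfies*
$$12D\sqrt{k/d}\le r^2\le\frac1{5Dk},\qquad\sum_{\ell=1}^D\ell\,(2\sqrt D)^\ell\,[K_\ell]\,r^{\ell-2}\le\frac{\sqrt d}8. \tag{5}$$
*Then for $1\le q\le D$ and every polynomial $F$ of degree at most $D$ with values in $(\mathbb R^{d\times k})^{\otimes q}$,*
$$\mathbb E\langle F(X),W^{\otimes q}\rangle\le4r^q\,\big(\mathbb E|F(X)|^2\big)^{1/2}.$$

*Proof.* We construct a function $U(G)$ of small norm that has the same correlation as $W^{\otimes q}$ with every polynomial in $X$ of degree at most $D$.

For $T\in\mathbb R^{M\times d}$, define the tilted expectation and its moments by
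$$\mathbb E_T[\,\cdot\,]=\frac{\mathbb E_W[\varphi(TW)\,\cdot\,]}{\mathbb E_W[\varphi(TW)]},\qquad\mu_q(T)=\mathbb E_T[W^{\otimes q}].$$
These are power series in $T$, because the denominator has constant term $1$.

**Step 1: the tilted moments are small.** Let $a_{q,n}=D^{n/2}[(\mu_q)_n]$. We claim that
$$a_{q,n}\le2^{-n}r^q\qquad\text{for }n\le D,\quad q+n\le3D. \tag{6}$$
This holds for $q=0$, since $\mu_0=1$. For $q\ge1$, apply Lemma 3 to the function $W^{\otimes(q-1)}\varphi(TW)$:
$$(d-k)\,\mathbb E_T\big[W_{ia}W^{\otimes(q-1)}\big]=\mathbb E_T\Big[\sum_{i'}P_{ii'}\,\partial_{i'a}W^{\otimes(q-1)}\Big]+\sum_{\ell\ge1}\mathbb E_T\Big[\big(PT^\top\nabla K_\ell(TW)\big)_{ia}W^{\otimes(q-1)}\Big].$$
We substitute $P=I-WW^\top$ and bound each resulting term.

In the first expectation, differentiating one of the $q-1$ factors, say $W_{i_1a_1}$, replaces it by
$$\delta_{ii_1}\delta_{aa_1}-\delta_{aa_1}\sum_bW_{ib}W_{i_1b}.$$
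The first part gives $\mu_{q-2}$ tensored with a tensor of norm $\sqrt{dk}$. The second gives a partial trace of $\mu_q$ tensored with $I_k$, which costs a factor of at most $k$.

For the remaining terms, write $K_\ell(t)=A[t^{\otimes\ell}]$ with $A$ symmetric and $|A|=[K_\ell]$. Summing over repeated indices,
$$\big(T^\top\nabla K_\ell(TW)\big)_{ia}=\ell\,\delta_{ii_1}A_{(j_1,a),(j_2,a_2),\dots,(j_\ell,a_\ell)}\,W_{i_2a_2}\cdots W_{i_\ell a_\ell}\,T_{j_1i_1}\cdots T_{j_\ell i_\ell}.$$
So the identity part of $P$ raises the degree by $\ell$, and its coefficient tensor is a contraction of $\ell\,I_d\otimes A$ with that of $\mu_{q+\ell-2}$. This costs a factor of at most $\ell\sqrt d\,[K_\ell]$. In the $WW^\top$ part, $\delta_{ii_1}$ is replaced by $\sum_bW_{ib}W_{i_1b}$. This involves $\mu_{q+\ell}$ and costs at most $\ell\sqrt k\,[K_\ell]$.

Taking degree-$n$ parts and moving the term $(q-1)k\,a_{q,n}$ to the left gives
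$$(d-qk)\,a_{q,n}\le(q-1)\sqrt{dk}\;a_{q-2,n}+\sum_{\ell=1}^n\ell D^{\ell/2}[K_\ell]\Big(\sqrt d\,a_{q+\ell-2,n-\ell}+\sqrt k\,a_{q+\ell,n-\ell}\Big),$$
where the first term is absent for $q=1$.

Induct on $n$, and for fixed $n$ on $q$. Every index pair on the right comes earlier and lies in the range of (6). By (5), the right side is at most
$$2^{-n}r^q\Big(\frac{3D\sqrt{dk}}{r^2}+2\sqrt d\sum_{\ell=1}^D\ell(2\sqrt D)^\ell[K_\ell]r^{\ell-2}\Big)\le2^{-n}r^q\cdot\frac d2.$$
Also (5) gives $d\ge144D^2k$, so $d-qk\ge d/2$. This proves (6). Summing over $n$,
$$\|\mu_q\|_D\le2r^q\qquad\text{for }q\le2D. \tag{7}$$

**Step 2: projecting the noise is a small perturbation.** Define a linear operator on truncated series by
$$(\mathcal Lp)(T)=\mathbb E_T[p(TP)].$$
Let $p(T)=A[T^{\otimes n}]$ with $|A|=[p]$ and $n\le D$. Expanding $P=I-WW^\top$ in each slot gives
$$p(TP)-p(T)=\sum_{\emptyset\ne S\subseteq[n]}(-1)^{|S|}(\Pi_SA)[T^{\otimes n}],$$
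where $\Pi_S$ applies $WW^\top$ to the column index of every slot in $S$.

The series $\mathbb E_T[(WW^\top)^{\otimes j}]$ is obtained from $\mu_{2j}$ by $j$ partial traces. By (7), its norm is at most $2(\sqrt k\,r^2)^j$. Contracting it with $A$, we get
$$\|\mathcal Lp-p\|_D\le2\big((1+\sqrt k\,r^2)^D-1\big)\|p\|_D\le2(e^{1/5}-1)\|p\|_D\le\tfrac12\|p\|_D.$$
The bound extends to all $p$ by summing over homogeneous parts. Hence $\mathcal L$ is invertible with $\|\mathcal L^{-1}\|\le2$. Set $u=\mathcal L^{-1}\mu_q$, a polynomial of degree at most $D$ with $\|u\|_D\le4r^q$.

**Step 3: the certificate.** Write $e_T(X)=e^{\langle T,X\rangle-|T|^2/2}=\sum_\beta\mathrm{He}_\beta(X)T^\beta/\beta!$, and let
$$U(G)=\sum_\beta u_\beta\,\mathrm{He}_\beta(G).$$
Hermite orthogonality gives $\mathbb E[U(G)e_T(G)]=u(T)$. Together with (4), it also gives $\mathbb E|U|^2\le16r^{2q}$.

Since $|T|^2=|TW|^2+|TP|^2$, we have $e_T(X)=e^{\langle TW,Z\rangle-|TW|^2/2}\,e_{TP}(G)$. Therefore, modulo terms of degree above $D$,
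$$\mathbb E[U(G)e_T(X)]=\mathbb E_W[\varphi(TW)u(TP)]\equiv\mathbb E_W[\varphi(TW)]\,\mu_q(T)\equiv\mathbb E[W^{\otimes q}e_T(X)].$$
Comparing coefficients, $U(G)$ and $W^{\otimes q}$ have the same correlation with $\mathrm{He}_\beta(X)$ for all $|\beta|\le D$. These polynomials span all polynomials of degree at most $D$. So $\mathbb E\langle F(X),W^{\otimes q}\rangle=\mathbb E\langle F(X),U(G)\rangle$, and Cauchy–Schwarz finishes the proof. ∎

**The pooled dataset.** Let $\mathcal F$ be the $\sigma$-field generated by $(z_i,y_i)_{i\le N}$ and the pooled label vector $\mathbf y$. Let $N_c$ be the number of originals with label $c$.

Given $\mathcal F$, the matrix $X$ has the form in Lemma 1. The rows of $Z$ with label $c$ are a uniformly random arrangement of a list that contains each $z_i$ with $y_i=c$ exactly $m$ times. The arrangements for different labels are independent.

Put $L=\log d$. Let $\mathcal E\in\mathcal F$ be the event that $\max_i\|z_i\|_\infty\le L$ and
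$$\Big|\sum_{i:\,y_i=c}\mathrm{He}_\gamma(z_i)\Big|\le L\sqrt{N_c}\qquad\text{for all }c\in\mathcal Y\text{ and }1\le|\gamma|<s.$$
Given the labels, these sums are centered by Definition 1 and have variance $O(N_c)$. Under the hypothesis of Theorem 3 we have $N\le d^{s/2}$. Chebyshev's inequality and the Gaussian tail bound then give $\Pr(\mathcal E)=1-o(1)$.

**Lemma 2.** *Let $d$ be large and $D\ge L$. On $\mathcal E$, the conditional law of $Z$ given $\mathcal F$ satisfies, for $1\le\ell\le D$,*
$$\ell\,(2\sqrt D)^\ell\,[K_\ell]\le\begin{cases}D^{3\ell}\sqrt m,&\ell<s,\\ D^{3\ell}\sqrt M,&\ell\ge s.\end{cases}$$

*Proof.* The function $\log\varphi$ is a sum over labels. Fix a label with $N_c\ge1$. Let $\zeta_1,\dots,\zeta_n$ be its list, where $n=mN_c$, and let $\pi$ be the random arrangement. For $v\in\mathbb C^k$ near zero, define
$$\psi(v)=\frac1n\sum_je^{v\cdot\zeta_j},\qquad\kappa(v)=\log\psi(v)-\frac{v\cdot v}2,\qquad\frac{e^{v\cdot\zeta}}{\psi(v)}=1+\sum_{\gamma\ne0}f_\gamma(\zeta)v^\gamma.$$
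Each $f_\gamma$ sums to zero over the list. With $t_1,\dots,t_n$ the corresponding rows of $t$, this label contributes
$$\sum_{j=1}^n\kappa(t_j)+\log\big(1+\Psi(t)\big) \tag{8}$$
to $\log\varphi$. Here $\Psi$ has no constant term, and for $\beta=(\beta_1,\dots,\beta_n)\ne0$ its coefficient is
$$\Psi_\beta=\mathbb E_\pi\prod_{j:\,\beta_j\ne0}f_{\beta_j}(\zeta_{\pi(j)}).$$

On the polydisc $\|v\|_\infty\le1/(4kL)$, both $e^{v\cdot\zeta_j}$ and $\psi(v)$ are within $0.29$ of $1$. Hence $|e^{v\cdot\zeta_j}/\psi(v)-1|\le1$ and $|\log\psi(v)|\le1$ there. By Cauchy's estimate, $f_\gamma(\zeta_j)$ and the coefficient of $v^\gamma$ in $\log\psi$ are at most $(4kL)^{|\gamma|}$ in absolute value. Put $L_0=16k^2DL$.

*The second term of (8).* If $|\beta|=\ell$ and exactly $b$ of the $\beta_j$ are nonzero, Lemma 4 gives
$$|\Psi_\beta|\le b!\,e^b\,n^{-b/2}(4kL)^\ell.$$
There are at most $(n^b/b!)(bk)^\ell$ such multi-indices. So the degree-$\ell$ part of $\Psi$ satisfies
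$$[\Psi_\ell]^2\le\sum_{b=1}^\ell b!\,e^{2b}(bk)^\ell(4kL)^{2\ell}\le\big(32e^2k^3\ell^2L^2\big)^\ell\le L_0^{2\ell}.$$
Now expand the logarithm and use submultiplicativity. Since $\ell$ has $2^{\ell-1}$ compositions, the degree-$\ell$ part of $\log(1+\Psi)$ has norm at most $(2L_0)^\ell$.

*The first term of (8).* Its summands involve disjoint variables, so its degree-$\ell$ part has norm $\sqrt n\,[\kappa_\ell]$. Cauchy's estimate gives $[\kappa_\ell]\le L_0^\ell$. This norm is therefore at most $\sqrt M\,L_0^\ell$.

For $\ell<s$ we use instead
$$e^{\kappa(v)}=1+\sum_{\gamma\ne0}\eta_\gamma\frac{v^\gamma}{\gamma!},\qquad\eta_\gamma=\frac1{N_c}\sum_{i:\,y_i=c}\mathrm{He}_\gamma(z_i).$$
Each coefficient of $\kappa_\ell$ is a fixed polynomial in $(\eta_\gamma)_{|\gamma|\le\ell}$, of degree at most $\ell$ and with no constant term. On $\mathcal E$ these variables are at most $L/\sqrt{N_c}$ in absolute value. Thus $[\kappa_\ell]\lesssim L^\ell/\sqrt{N_c}$, and $\sqrt n\,[\kappa_\ell]\lesssim\sqrt m\,L^\ell$.

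Summing over labels, $\ell(2\sqrt D)^\ell[K_\ell]$ is at most $(CD^{3/2}L)^\ell$ times $\sqrt m$ or $\sqrt M$, respectively, for a constant $C$. Finally, $CD^{3/2}L\le D^3$ for large $d$. ∎

*Proof of Theorem 3.* We first show that $\rho\le D^{-16}$. The hypothesis forces $m<d$, since otherwise $M\ge d=M^*$. In particular $m\le\rho d$.

- If $\rho=m/d$, then $\rho d\le M\le d\rho^{-(s-2)}D^{-16s}$, so $\rho^{s-1}\le D^{-16s}$.
- If $\rho=d^{-1/2}$, then $1\le M\le\rho^{-s}D^{-16s}$.

In both cases the claim follows.

Take $r^2=\rho D^8$. Then $D^8/\sqrt d\le r^2\le D^{-8}$, so the first condition in (5) holds for large $d$. Moreover $D^3r\le1/2$. By Lemma 2, on $\mathcal E$ the sum in (5) is bounded by two geometric series with total at most
$$2\sqrt m\,D^3r^{-1}+2\sqrt M\,D^{3s}r^{s-2}\le2\sqrt d\,\big(D^{-1}+D^{-s-8}\big)\le\sqrt d/8.$$
Here we used $m\le\rho d$ and $M\rho^{s-2}\le dD^{-16s}$. So Lemma 1 applies conditionally on $\mathcal F$, on the event $\mathcal E$. This conditioning fixes the labels, so arbitrary dependence on them is allowed.

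(a) Up to the order of indices, $\langle F,WW^\top\rangle=\langle F\otimes I_k,W^{\otimes2}\rangle$. Use Lemma 1 and Jensen's inequality on $\mathcal E$, and Cauchy–Schwarz on its complement. This gives
$$\mathbb E\langle F,WW^\top\rangle\le\sqrt k\,\big(4r^2+\Pr(\mathcal E^c)^{1/2}\big)\big(\mathbb E|F|^2\big)^{1/2}.$$

(b) Expand $f=\sum_q\langle f_q(X,\mathbf y),H_q(x)\rangle$ and $\chi(z)=\sum_{q\ge1}\langle\chi_q,H_q(z)\rangle$ with symmetric coefficients. Each $f_q$ has degree at most $D$, and
$$\mathbb E_x\big[f\,\chi(W^\top x)\big]=\sum_{q\ge1}\langle f_q\otimes\chi_q,W^{\otimes q}\rangle.$$
The $q$-th term is always at most $|f_q||\chi_q|$, because $W$ is an isometry. Use Lemma 1 for $q\le D$ on $\mathcal E$, and this bound otherwise. Cauchy–Schwarz over $q$ yields
$$\mathbb E\big[f\,\chi(W^\top x)\big]\le\Big[\big(4r+\Pr(\mathcal E^c)^{1/2}\big)\big(\mathbb E\chi^2\big)^{1/2}+\Big(\sum_{q>D}|\chi_q|^2\Big)^{1/2}\Big]\big(\mathbb Ef^2\big)^{1/2}.$$
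The bracket tends to zero because $D\to\infty$.

For the risk bound, apply this to $f-\mathbb Ey$ and $\chi(z)=\mathbb E[y\mid z]-\mathbb Ey$, and expand the square. ∎

## Appendix C. Matching Algorithm for Pooled Data

The algorithm combines tensor unfolding with amplification of side information. Both ideas come from tensor PCA (Montanari and Richard, 2014). Multiplying unfoldings built from disjoint samples follows Damian et al. (2025).

Let $L=\log d$ and $J=\lceil L\rceil$. Cut the pooled dataset into consecutive batches $0,1,\dots,2J$ of size $n=\lfloor M/(2J+1)\rfloor$. Let $\widehat H_b$ be the average of $\mathbf 1\{y=c\}H_s(x)$ over batch $b$. For $b\in[J]$, form a $d\times d$ matrix $S_b$ as follows.

- If $m\le\sqrt d$, let $S_b=\operatorname{mat}(\widehat H_{2b-1})\operatorname{mat}(\widehat H_{2b})^\top$, where $\operatorname{mat}$ flattens a tensor by using its first index as the row index.
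- If $m>\sqrt d$, let $v$ be the sum of the inputs in batch $0$, and let $S_b=\widehat H_b[(v/|v|)^{\otimes(s-2)}]$.

Draw $u_0\sim\mathcal N(0,I_d)$ and output the normalization of $S_J\cdots S_1u_0$. The running time is polynomial in $M$ and $d^s$.

*Proof of Theorem 4.* Let $\mathcal G$ be generated by $W$, all $(z_i,y_i)$, the shuffling permutation, and batch $0$.

**Step 1: the batch tensors.** Given $\mathcal G$, the points outside batch $0$ are independent. The generating function of the Hermite tensors gives $\mathbb E_gH_s(Wz+Pg)=W^{\otimes s}H_s(z)$. Hence, for $b\ge1$,
$$\widehat H_b=W^{\otimes s}\Lambda_b+\Xi_b.$$
Here $\Lambda_b$ is the batch average of $\mathbf 1\{y=c\}H_s(z)$, and the $\Xi_b$ are conditionally independent and centered.

Let $\Lambda=\mathbb E[\mathbf 1\{y=c\}H_s(z)]\ne0$. A batch contains $n_i\le m$ copies of sample $i$, and these counts are independent of the pairs $(z_i,y_i)$. Thus
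$$\mathbb E|\Lambda_b-\Lambda|^2\lesssim\mathbb E\sum_in_i^2/n^2\le m/n\lesssim L/N.$$
For large $C$, with high probability $|\Lambda_b-\Lambda|\le L^{-4}$ for all $b$.

For any tensor $A$, the polynomial $p(x)=\langle A,H_s(x)\rangle$ has $\mathbb Ep^2\le|A|^2$ under the Gaussian law. Expand $p(Wz+Pg)$ in the orthonormal Hermite polynomials $h_\gamma(z)$, $|\gamma|\le s$. Cauchy–Schwarz gives
$$\mathbb E_g\,p(Wz+Pg)^2\le|A|^2\sum_{|\gamma|\le s}h_\gamma(z)^2.$$
The last sum has constant mean. By Markov's inequality, with high probability its average over every batch is at most $L^2$. On that event,
$$\mathbb E\big[\langle\Xi_b,A\rangle^2\mid\mathcal G\big]\le\sigma^2|A|^2\quad\text{for all }A,\qquad\sigma^2=L^2/n\lesssim L^3/M. \tag{9}$$

**Step 2: the matrices.** Let $\delta=L^{-3}$. We show that, on a $\mathcal G$-measurable event of high probability, there is a $\mathcal G$-measurable symmetric $k\times k$ matrix $R$ with $\theta=\|R\|_{\mathrm{op}}>0$ such that
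$$\mathbb E[S_b\mid\mathcal G]=WR_bW^\top,\qquad\|R_b-R\|_{\mathrm{op}}\le\delta\theta,\qquad\operatorname{Var}(e^\top S_be'\mid\mathcal G)\le\frac{\delta^2\theta^2}d \tag{10}$$
for all $b\in[J]$ and all unit vectors $e,e'$.

*Case $m\le\sqrt d$.* Take $R=\operatorname{mat}(\Lambda)\operatorname{mat}(\Lambda)^\top$ and $R_b=\operatorname{mat}(\Lambda_{2b-1})\operatorname{mat}(\Lambda_{2b})^\top$. Then $\theta$ is a positive constant and $\|R_b-R\|_{\mathrm{op}}=O(L^{-4})$.

By (9), the two terms of $e^\top S_be'$ that are linear in the noise have variance $O(\sigma^2)$. The bilinear term is $\langle\Xi_{2b-1},\,e\otimes\operatorname{mat}(\Xi_{2b})^\top e'\rangle$. Applying (9) twice bounds its variance by $\sigma^4d^{s-1}$. Since $M\ge d^{s/2}L^C$, (10) holds for large $C$.

*Case $m>\sqrt d$.* Let $n_i$ be the counts in batch $0$, and put $\tau^2=\sum_in_i^2$. Then $\tau^2\ge n^2/N\gtrsim nm/L$. We have $W^\top v=\sum_in_iz_i=\tau\xi$ with $\xi\sim\mathcal N(0,I_k)$. By Markov's inequality, $|v|^2\le L(\tau^2+nd)$ with high probability. Hence $\tau^2/|v|^2\gtrsim\rho/L^2$.

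Take $R=(\tau/|v|)^{s-2}\Lambda[\xi^{\otimes(s-2)}]$, and define $R_b$ in the same way from $\Lambda_b$. Since $\Lambda$ is symmetric and nonzero, the polynomial $\xi\mapsto\Lambda[\xi^{\otimes(s-2)}]$ is nonzero almost everywhere. Neither this polynomial nor the law of $\xi$ depends on $d$. So with high probability
$$\big\|\Lambda[\xi^{\otimes(s-2)}]\big\|_{\mathrm{op}}\ge\max\{1,|\xi|^{s-2}\}/L.$$
This gives $\|R_b-R\|_{\mathrm{op}}\le L\theta\,|\Lambda_b-\Lambda|\le\delta\theta$ and $\theta^2\gtrsim\rho^{s-2}L^{-2s}$. By (9), the variance in (10) is at most $\sigma^2$. Since $M\ge d\rho^{-(s-2)}L^C$, (10) again holds for large $C$.

**Step 3: the iteration.** Condition on $\mathcal G$ and assume (10). Write $\|\cdot\|$ for the conditional $L^2$ norm. Let $u_b=S_bu_{b-1}/\theta$, $p_b=W^\top u_b$ and $E_b=(S_b-WR_bW^\top)/\theta$. Since $E_b$ is independent of $u_{b-1}$,
$$\|E_bu_{b-1}\|\le\delta\|u_{b-1}\|,\qquad\|W^\top E_bu_{b-1}\|\le\delta\sqrt{k/d}\,\|u_{b-1}\|.$$
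Put $\Omega_b=\|p_b\|+\sqrt{k/d}\,\|Pu_b\|$. The two bounds above imply
$$\|p_b-(R/\theta)p_{b-1}\|\le2\delta\,\Omega_{b-1},\qquad\|Pu_b\|\le\delta\big(\|p_{b-1}\|+\|Pu_{b-1}\|\big).$$
Therefore $\Omega_b\le(1+3\delta)\Omega_{b-1}$. As $\Omega_0\le2\sqrt k$ and $\delta J\to0$, we get $\Omega_b\le3\sqrt k$ for all $b\le J$. Unrolling the two recursions,
$$\|Pu_J\|\le\delta^J\sqrt d+6\sqrt k\,\delta=o(1),\qquad\|p_J-(R/\theta)^Jp_0\|\le6\sqrt k\,\delta J=o(1).$$
The symmetric matrix $R/\theta$ has an eigenvalue $\pm1$, and $p_0\sim\mathcal N(0,I_k)$. So $|(R/\theta)^Jp_0|$ is at least the absolute value of a standard Gaussian. It follows that $|Pu_J|/|W^\top u_J|\to0$ in probability. ∎

## Appendix D. Technical Lemmas

**Lemma 3.** *For every smooth function $F$ on $\mathbb R^{d\times k}$,*
$$(d-k)\,\mathbb E[W_{ia}F(W)]=\mathbb E\Big[\sum_{i'}P_{ii'}\,\partial_{i'a}F(W)\Big].$$

*Proof.* Given the other columns, the column $w_a$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. The tangent projector of this sphere at $w_a$ is $P$. The tangent vector field $w_a\mapsto Pe_i$ has divergence $-(d-k)W_{ia}$. Apply the divergence theorem to its product with $F$. ∎

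**Lemma 4.** *Let $f_1,\dots,f_b:[n]\to\mathbb R$ each sum to zero, where $b\le n$. Let $\pi$ be a uniform permutation of $[n]$. Then*
$$\Big|\mathbb E\prod_{i=1}^bf_i(\pi(i))\Big|\le b!\,e^b\,n^{-b/2}\prod_{i=1}^b\|f_i\|_\infty.$$

*Proof.* The determinant of the matrix $(\mathbf 1\{j_i=j_{i'}\})_{i,i'\le b}$ equals $1$ if $j_1,\dots,j_b$ are distinct, and $0$ otherwise. Expanding it gives
$$\sum_{j_1,\dots,j_b\text{ distinct}}\ \prod_if_i(j_i)=\sum_{\varsigma\in\mathfrak S_b}\operatorname{sgn}(\varsigma)\prod_{O\text{ cycle of }\varsigma}\ \sum_{j=1}^n\prod_{i\in O}f_i(j).$$
A permutation with a fixed point contributes zero, and every other permutation has at most $b/2$ cycles. The sum is thus at most $b!\,n^{b/2}\prod_i\|f_i\|_\infty$ in absolute value. Divide by $n(n-1)\cdots(n-b+1)\ge(n!)^{b/n}\ge(n/e)^b$. ∎
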